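# A SHORT PROOF OF THE CANDLER–TOWNSLEY THEOREM ON LINEAR TWO-LEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Linear two-level programming is a nonconvex problem whose optimum can nevertheless be sought among finitely many linear programs. This paper proves that fact, the main theorem of Candler and Townsley [5], from elementary linear algebra. Section 2 contains the definitions and the whole proof. Section 3 compares it with earlier proofs, Section 4 gives a numerical illustration, and Section 5 concludes.

A policy maker fixes some variables, and a behavioral decision maker then sets the others by solving a linear program. Suppose that the behavioral constraint matrix has full row rank and that the two-level problem has an optimal solution. The theorem says that there is a dual feasible basis of the behavioral problem over which the policy maker can optimize, as in an ordinary linear program, and reach a two-level optimum. Its corollary is that some optimum is a vertex of the joint constraint set. (These are Theorem 1 and its Corollary in [5].)

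The original proof is brief because it takes the following for granted:

> (F) A solvable linear program in standard form, with full row rank, has a basis that is both primal and dual feasible.

This is where the difficulty lies. Statement (F) is itself the case of the theorem with no policy variables, and it implies the duality theorem. It is easy at a nondegenerate vertex. But, as [5] points out, the behavioral problem is degenerate at a vertex optimum whenever some policy variable is positive. The usual proofs of (F) rely on an anti-cycling rule [3], on perturbation [6, 8], or on the duality theorem [9]. Buchheim's recent argument [4] also starts from an optimal basis of the behavioral problem. Bialas and Karwan [2] and Benson [1] reach the vertex property by convexity arguments, but a vertex does not by itself supply the dual feasible basis.

The proof below uses neither (F) nor any other theorem on linear programs or polyhedra. It consists of two choices. First take an optimal solution with as few positive variables as possible: its columns are independent. Then enlarge its set of behavioral activities as far as possible without opening a way for the behavioral decision maker to improve: the enlarged set spans. Any basis between the two sets of behavioral activities will do. The step that replaces the work in (F) is one application of the triangle inequality.

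Neither boundedness of the constraint set nor nondegeneracy is assumed. In [5] the behavioral response is required to be unique. We allow ties and resolve them in the policy maker's favor, which includes that case.

## 2. GEOMETRY OF EFFICIENT SETS OF ACTIVITIES

### 2.1 The Two-Level Problem

Let $x=(x_1,x_2)$, where $x_1\in\mathbb R^{n_1}$ holds the behavioral variables and $x_2\in\mathbb R^{n_2}$ the policy variables. Let $H=[H_1,H_2]$ have $m$ rows, with $\operatorname{rank}H_1=m$ as in [5], and put

$$X=\{x\ge 0 : Hx=b\}.$$

We keep the problem labels of [5].

**P2.** Maximize $c_2x$ over those $x\in X$ for which no $x'\in X$ with $x_2'=x_2$ has $c_1x'>c_1x$.

Write $A=H_1$, and let $c$ be the part of $c_1$ that multiplies $x_1$. The column indices of $A$ are the *activities*, and $A_T$ consists of the columns in a set $T$. Thus $x\in X$ is feasible for P2 exactly when there is no *better response*, that is, no $y\ge0$ with $Ay=Ax_1$ and $cy>cx_1$.

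### 2.2 Associated Linear Programs

A *basis* is a set $B$ of $m$ activities with $A_B$ nonsingular. It is a *behaviorally optimal basis*, or BOB, if all the reduced costs

$$r_j=c_BA_B^{-1}A_j-c_j$$

are nonnegative. Two linear programs enter the theorem.

**P4(B).** Maximize $c_2x$ over those $x\in X$ for which $x_1$ vanishes outside $B$.

**P5.** Maximize $c_2x$ over $X$.

The *support* of a vector is the set of indices of its nonzero entries. A point of $X$ is *basic* if the columns of $H$ in its support are linearly independent.

### 2.3 Improvements and Efficient Sets

An *improvement* is a vector $d$ with $Ad=0$ and $cd>0$.

A set $T$ of activities is *efficient* if every improvement has a negative entry outside $T$.

Every subset of an efficient set is efficient. Three observations connect this definition with P2.

**(a)** *If $x$ is feasible for P2, the support of $x_1$ is efficient.* An improvement $d$ that is nonnegative outside the support would give the better response $x_1+\varepsilon d$ for small $\varepsilon>0$.

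**(b)** *If $x\in X$ and $x_1$ vanishes outside an efficient set $T$, then $x$ is feasible for P2.* A better response $y$ would give the improvement $y-x_1$, which is nonnegative outside $T$.

**(c)** *A basis $B$ is efficient if and only if it is a BOB.* In a solution of $Ad=0$ the entries outside $B$ can be chosen freely, and eliminating the others gives $cd=-\sum_{j\notin B}r_jd_j$.

### 2.4 Completion to a Basis

**Lemma.** *Every efficient set $S$ with linearly independent columns is contained in an efficient basis.*

**Proof.** Enlarge $S$ to a maximal efficient set $T$. It suffices to show that the columns of $A_T$ span $\mathbb R^m$, since $S$ then extends to a basis inside $T$. Let $N$ be the complement of $T$. As $A$ has rank $m$, we may suppose that $N$ is not empty.

For each $j\in N$ the set $T\cup\{j\}$ is not efficient, so some improvement $d^j$ is nonnegative on $N\setminus\{j\}$. Its $j$th entry is negative because $T$ is efficient. Scale $d^j$ so that this entry is $-1$. Let $D$ be the matrix with columns $d^j$, and split its rows into $D_T$ and $D_N$. Then $D_N$ is square, and

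$$D_N=Q-I,\qquad Q\ge 0\ \text{ entrywise}.$$

Suppose that $D_N\lambda=0$ for some $\lambda\ne0$. Taking absolute values entry by entry,

$$Q|\lambda|\ \ge\ |Q\lambda|\ =\ |\lambda|. \tag{1}$$

So $D|\lambda|$ is nonnegative on $N$. It is also an improvement, being a combination of improvements with nonnegative weights, not all zero. This contradicts the efficiency of $T$.

Hence $D_N$ is invertible, and $A_TD_T+A_ND_N=0$ gives

$$A_N=-A_TD_TD_N^{-1}.$$

Thus $A_T$ has the same column space as $A$, which is $\mathbb R^m$. ∎

### 2.5 Optimal Solutions to P2

Among the optimal solutions of P2, choose $x^*$ with the fewest positive entries. By (a), the support $S$ of $x_1^*$ is efficient.

The point $x^*$ is basic. Otherwise $Hz=0$ for some $z\neq0$ that vanishes outside the support of $x^*$, and after a change of sign $z$ has a negative entry. By (b), every nonnegative point $x^*+tz$ is feasible for P2. This includes all small $t$ of either sign, so optimality forces $c_2z=0$. Now raise $t$ from zero until a positive entry first becomes zero. The result is an optimal solution with fewer positive entries, a contradiction.

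In particular the columns of $A_S$ are independent, and the Lemma puts $S$ inside an efficient basis $B$. By (c), $B$ is a BOB. By (b), every feasible point of P4($B$) is feasible for P2, and $x^*$ is one of them. So $x^*$ solves P4($B$), and the two problems have the same optimal value. We have proved:

**Theorem 1.** *Suppose that $\operatorname{rank}H_1=m$ and that P2 has an optimal solution. Then there is a behaviorally optimal basis $B$ such that P4($B$) has a basic optimal solution, and every optimal solution of P4($B$) is an optimal solution of P2.*

The same point $x^*$ gives:

**Corollary.** *Under the same hypotheses, some optimal solution of P2 is a basic feasible solution of P5.*

## 3. REMARKS

**What is simpler.** The comparison is between complete proofs. A reader who is granted (F) already has a one-paragraph argument in [5], but has been granted the hardest part. The standard ways of supplying that part are as follows.

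- The simplex method requires pivots, a ratio test, and a proof that a suitable rule does not cycle [3].
- Perturbation requires an auxiliary problem, a proof that it is nondegenerate and solvable, and a return to the original data [6, 8].
- Duality requires a proof of the duality theorem, followed by a further argument to find a common basis for the primal and dual solutions [9].

The Lemma replaces any one of these. It involves no sequence of bases, auxiliary program, dual problem or limit, and it never distinguishes degenerate cases. The right-hand side $b$ does not occur in it. The Corollary needs still less: only (a), (b) and the first two paragraphs of Section 2.5. In particular, it needs no representation of $X$ by vertices and rays.

**Origin of the ideas.** Observations (a) and (b) express, in terms of supports, the known fact that the feasible set of P2 is a union of faces of $X$; see [1, 2]. Observation (c) is the usual reduced cost identity. Choosing a solution of smallest support is the textbook way to obtain a basic solution, and is used in [9], for example.

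A maximal efficient set corresponds to a minimal family of sign conditions that no improvement can meet. Taking one witness for each omitted condition, and examining a dependence among the witnesses, goes back to Radon's proof of Helly's theorem [10]. The closest argument I know in linear programming is the proof of Farkas' lemma from minimally infeasible systems by Conforti, Di Summa and Zambelli [7]; see also [11, Section 10]. That argument produces multipliers, whereas the Lemma goes directly to a basis. Inequality (1) is a standard device for nonnegative matrices [12]. What is offered here is the combination of these ideas in the Lemma and the resulting proof of Theorem 1. I have not seen that combination elsewhere.

**An optimal basis for the policy problem.** In [5] the solution of P4($B$) is described by a basis $W$, drawn from $[A_B,H_2]$, whose reduced costs in P4($B$) are nonnegative. This follows with no new work. Regard P4($B$) as a behavioral problem without policy variables, with matrix $[A_B,H_2]$ and the corresponding part of $c_2$ as objective. The support of a basic optimal solution is efficient for this problem by (a). The Lemma and (c) then give $W$.

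## 4. NUMERICAL EXAMPLE

The example in Section 6 of [5] shows why the completion to a basis needs care. Its behavioral data are

$$A=\begin{bmatrix}-1&1&1&1&0&0\\-1&2&-\tfrac12&0&1&0\\2&-1&-\tfrac12&0&0&1\end{bmatrix},\qquad c=(-1,-1,-2,0,0,0).$$

The optimum found there is $x_1^*=(0,\,0.6,\,0.4,\,0,\,0,\,0)$ and $x_2^*=(0,\,0.9)$. So $S=\{2,3\}$, while a basis needs three activities. Each of the other four activities completes $S$ to a basis, and all four bases represent the same point. However,

$$d^1=(-1,-1,-2,2,0,0),$$

$$d^5=(0,\tfrac13,-\tfrac23,\tfrac13,-1,0),$$

$$d^6=(0,-\tfrac13,-\tfrac43,\tfrac53,0,-1)$$

are improvements, and $d^j$ shows that $S\cup\{j\}$ is not efficient for $j=1,5,6$.

On the other hand, $Ad=0$ implies $cd=-6d_1-d_5-3d_6$, so $T=\{2,3,4\}$ is efficient. It is therefore the only maximal efficient set containing $S$, and it is the basis at which the algorithm of [5] finds the optimum. The three vectors above can serve as the columns of $D$ in the Lemma, with $Q=0$.

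## 5. CONCLUSION

For a solvable linear two-level problem whose behavioral matrix has full row rank, the theorem of Candler and Townsley follows from two facts: a smallest optimal support is independent, and a maximal efficient set spans. Both are proved by finite algebraic arguments, so the proof holds over any ordered field. It establishes that the required basis exists. Finding that basis still calls for a search such as the one in [5].
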